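\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\spare}{sp}
\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{A Strongly Polynomial Descent to\\ the Pareto Optimal Equitable Allocation\\ of Positively Valued Divisible Goods\\ Among Any Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For three players with linear utilities, Dall'Aglio, Di Luca and Milone find the Pareto optimal equitable allocation of divisible goods by descending along adjacent faces of the Pareto boundary, and they show that the descent is finite. We treat $n$ players and $m$ goods, where the boundary can have exponentially many faces. Assuming, as they do, that all evaluations are positive, we give a deterministic descent that reaches an optimal face from any face in $O(n^3(n+m)^3\log^2(n+m))$ steps and runs in strongly polynomial time. The same rule is a strongly polynomial dual simplex method for generalized flow maximization, from any dual feasible spanning tree, on feasible instances in which every supply node can reach the sink.
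\end{abstract}

\section{The Problem}

A set $M$ of $m$ homogeneous divisible goods is to be shared by a set $N$ of $n\ge2$ players. We put $k=n+m$. Player $i$ gives value $a_{ij}$ to good $j$. An allocation is a matrix $\mathbf X=(x_{ij})\ge0$ with $\sum_i x_{ij}=1$ for every good, and it yields the utilities $a_i(\mathbf X)=\sum_j a_{ij}x_{ij}$. We want an allocation with two properties.
\begin{description}
\item[Pareto Optimality (PO)] No allocation is at least as good for every player and better for one of them.
\item[Equitability (EQ)] All players obtain the same utility.
\end{description}
This is Kalai's egalitarian solution \cite{k77}. For two players it is found by the Adjusted Winner procedure \cite{bt96}. Unless we say otherwise, we make the following assumption.
\begin{description}
\item[Mutual absolute continuity (MAC)] All the $a_{ij}$ are positive.
\end{description}

The utility vectors of all allocations form a polytope in $\R^n$, the Individual Pieces Set $IPS$ \cite{b05}. A \emph{Pareto face} is an $(n-1)$-dimensional face of $IPS$ exposed by a strictly positive weight vector $\gamma$. Its hyperplane meets the egalitarian ray at $g(\gamma)(1,\dots,1)$, where
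\begin{equation}\label{eq:g}
g(\gamma)=\frac{\sum_{j\in M}\max_{i\in N}\gamma_ia_{ij}}{\sum_{i\in N}\gamma_i}.
\end{equation}
Let $\mathcal G$ be the graph whose vertices are the Pareto faces, two being adjacent when their intersection has dimension $n-2$.

Dall'Aglio, Di Luca and Milone \cite{ddm16} describe $\mathcal G$ for $n=3$. They give two algorithms which move along $\mathcal G$, decreasing $g$, until they reach the face hit by the egalitarian ray. Both terminate because no face is visited twice. For general $n$ this argument gives only an exponential bound, since generic evaluations produce $\binom{n+m-2}{n-1}$ Pareto faces (see \cite{ds04}). We show that a suitable descent is nevertheless always short.

\begin{theo}\label{th:main}
Assume MAC. There is a deterministic algorithm which, from any given Pareto face, follows a path of $\mathcal G$ along which $g$ strictly decreases, stops at a face containing the PO-EQ utility vector, and returns a PO-EQ allocation. The path has $O(n^3k^3\log^2k)$ steps. The algorithm is strongly polynomial and uses $O(n^3k^5\log^2k)$ operations.
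\end{theo}

Operations are additions, subtractions, multiplications, divisions and comparisons. Strong polynomiality also requires that, on rational data, all numbers have size polynomial in the size of the input. Our rule differs from the two greedy rules of \cite{ddm16}, and we claim no bound for those.

The problem is a linear program, so it can be solved in weakly polynomial time, and in linear time for fixed $n$ \cite{z84}. Deciding whether all players can reach a \emph{given} utility is a generalized flow problem, which is strongly polynomial by V\'egh \cite{v17} and Olver and V\'egh \cite{ov20}. Dadush, Koh, Natura, Olver and V\'egh \cite{dknov24,dknov26} extended this to all programs with two nonzero entries per column. In our program the column of the common utility has $n$ nonzero entries. Moreover, those algorithms do not move along adjacent faces.

A descent on $\mathcal G$ is a run of the dual simplex method on a network with gains. When all gains equal one, strongly polynomial dual simplex rules are known \cite{opt93}. With arbitrary gains, the best published result that we know is the weakly polynomial rule of Goldfarb, Jin and Lin \cite{gjl02}. Corollary~\ref{cor:flow} gives a strongly polynomial one. Balinski's diameter bound \cite{b84} applies to $\mathcal G$ after taking logarithms, but his paths take no account of $g$. The strongly polynomial circuit walks of \cite{dkk26,n26} need not follow edges.

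The algorithm alternates two tasks. It descends until the current face carries a division that meets every relevant demand up to a small fraction \emph{of that demand} (Section~\ref{sec:alg}). From such a division it reads off one constraint which is tight at the optimum, and keeps it tight from then on (Section~\ref{sec:arc}).

Several ingredients are borrowed. Fixing one constraint at a time goes back to Tardos \cite{t85} and is the scheme of \cite{v17,ov20}. Our accounts adapt the arc imbalances of Goldfarb, Jin and Orlin \cite{gjo97}. Wide residual paths are used in \cite{gpt91}, and growing a set along alternating paths from a poor player is familiar from market algorithms such as \cite{bkv18}. What we add is that relative accuracy suffices to recognize a constraint while the optimal value is unknown, and that a strongly polynomial number of descent steps attains this accuracy.

\section{Geometrical Framework}

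\subsection{Pareto faces and ties}

For $\gamma>0$, the \emph{tie graph} on $N\cup M$ joins each good $j$ to the players $i$ who maximize $\gamma_ia_{ij}$. An allocation maximizes $\sum_i\gamma_ia_i(\mathbf X)$ exactly when it is supported on the tie graph.

\begin{lem}\label{lem:dim}
Let $S$ be a spanning subgraph of the tie graph with $\kappa$ components and no isolated good. The utility vectors of the allocations supported on $S$ form a polytope of dimension $n-\kappa$. In particular, $\gamma$ exposes a Pareto face if and only if its tie graph is connected.
\end{lem}
\begin{proof}
The polytope is a Minkowski sum of simplices, one for each good. Multiply coordinate $i$ by $\gamma_i$. The direction space is then spanned by the differences $\mathbf e_i-\mathbf e_{i'}$ of unit vectors, where $i$ and $i'$ have a common neighbour in $S$. Every component contains a player, so this space has dimension $n-\kappa$.
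\end{proof}

\subsection{Networks with gains}

We need a class of problems that is closed under fixing a tie. A \emph{network} consists of a loopless directed graph $(V,E)$, gains $a_e>0$, a vector $c\in\R^V$ and a nonzero vector $d\in\R^V_+$. The \emph{balance} of node $v$ at \emph{level} $t$ is $b_v(t)=c_v-td_v$. For a flow $f\in\R^E_+$, the \emph{excess} of $v$ is
\[
\ex_v(t)=b_v(t)+\sum_{e\text{ into }v}a_ef_e-\sum_{e\text{ out of }v}f_e .
\]
Balances and excesses are nonincreasing in $t$. Consider the dual programs
\begin{align}
&\max\{t:\ f\ge0,\ \ex_v(t)\ge0\text{ for all }v\},\tag{P}\\
&\min\{c\cdot y:\ y\ge0,\ d\cdot y=1,\ y_u\ge a_ey_v\text{ for all }e=(u,v)\},\tag{D}
\end{align}
and denote their common value by $t^*$. They are related by the identity
\begin{equation}\label{eq:dual}
\sum_v y_v\ex_v(t)=c\cdot y-t\,d\cdot y-\sum_{e=(u,v)}f_e\,(y_u-a_ey_v).
\end{equation}

An arc $e=(u,v)$ is \emph{tight} if $y_u=a_ey_v$. A \emph{basis} is a spanning tree $T$ (directions being ignored) with \emph{labels} $y>0$ that satisfy all the arc constraints of (D) and make the arcs of $T$ tight. The tree determines the labels up to a common factor, and we do not normalize them. The \emph{value} of the basis is $g=c\cdot y/d\cdot y\ge t^*$.

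Given a basis, we write $b_v$ for $b_v(g)$. Node $v$ is a \emph{seller} if $b_v>0$. It is a \emph{buyer} if $b_v<0$, and then $\nu_v=-b_v$ is its \emph{need}. Put
\[
B(R)=\sum_{v\in R}y_vb_v\quad(R\subseteq V),\qquad\text{so that }B(V)=0 .
\]
Thus there is a seller whenever there is a buyer. If there is no buyer, then $c=gd$ and $g=t^*$.

For $e\in T$, the \emph{head side} of $e$ is the component $R$ of $T-e$ containing the head of $e$. It is \emph{rich} if $B(R)>0$. The network is \emph{regular} if, for every basis, some arc of $E$ leaves each rich head side. Strongly connected networks are regular.

\begin{defin}
Let the head side $R$ of $e\in T$ be rich. A \emph{pivot} on $e$ multiplies the labels in $R$ by
\[
\theta=\max\{a_{e'}y_v/y_u:\ e'=(u,v)\in E,\ u\in R,\ v\notin R\}\in(0,1]
\]
and replaces $e$ in $T$ by an arc attaining the maximum.
\end{defin}

The result is a basis. Its labels $y'$ satisfy $c\cdot y'-g\,d\cdot y'=-(1-\theta)B(R)$. So the value strictly decreases if $\theta<1$, while the labels are unchanged if $\theta=1$. We will use the following fact constantly: \emph{along a sequence of pivots, labels never increase and balances never decrease}.

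The head side of $e$ is rich exactly when the basic solution of (P) associated with $T$ is negative on $e$. Our pivots are therefore ordinary dual simplex pivots.

\begin{theo}\label{th:net}
Consider a regular network with $k\ge2$ nodes and no parallel arcs. There is a deterministic, strongly polynomial algorithm which, from any basis, reaches a basis of value $t^*$ in $O(n^3k^3\log^2k)$ pivots and returns optimal solutions of (P) and (D). It uses $O(n^3k^5\log^2k)$ operations. Here $n$ is the size of any given set $N\subseteq V$ which, at every basis, contains the buyers and the heads of the tree arcs. One may always take $N=V$.
\end{theo}

\subsection{The Pareto boundary as a network}

\begin{proof}[Proof of Theorem \ref{th:main} from Theorem \ref{th:net}]
Let $V=N\cup M$, with an arc of gain $a_{ij}$ from each good $j$ to each player $i$. Let $c$ be the indicator vector of $M$ and $d$ that of $N$. In a basis every good meets a tight arc. Writing $\gamma_i=y_i$ for the players, we thus have $y_j=\max_i\gamma_ia_{ij}$, and the value of the basis is \eqref{eq:g}. By Lemma~\ref{lem:dim}, every basis determines a Pareto face and every Pareto face arises from a basis.

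Since $g>0$, the sellers are the goods and the buyers are the players. A rich head side $R$ contains a good. Its complement contains a player, because $B(V\setminus R)<0$. So the network is regular, and the set of players qualifies as $N$.

Consider a pivot on $e$ with $\theta<1$. Both components of $T-e$ contain a player, so no good is isolated in $T-e$. This forest lies in the tie graphs before and after the pivot. By Lemma~\ref{lem:dim} the two Pareto faces share a polytope of dimension $n-2$. They are distinct, as $g$ has decreased, and hence adjacent. Pivots with $\theta=1$ leave the face unchanged.

The final labels are optimal and positive. By \eqref{eq:dual}, an optimal flow uses only tight arcs and has zero excess everywhere. It is therefore an allocation which gives $t^*$ to every player and maximizes $\sum_i\gamma_ia_i(\mathbf X)$. So it is PO-EQ, and its utility vector lies on the final face.
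\end{proof}

\section{Recognizing an optimal arc}\label{sec:arc}

From here to the end of Section~\ref{sec:count}, the network is strongly connected and has at most $k$ nodes and $k(k-1)$ arcs. Parallel arcs are allowed. The feasible set of (D) is then compact and consists of positive vectors. Hence optimal flows have zero excess at level $t^*$.

Let $\Gamma_{sv}>0$ be the largest product of gains along a directed path from $s$ to $v$, with $\Gamma_{vv}=1$. Labels always satisfy $y_s\ge\Gamma_{sv}y_v$. We say that $s$ is \emph{linked} to $v$ if $T$ contains a directed path from $s$ to $v$. In that case this path has gain $\Gamma_{sv}$ and $y_s=\Gamma_{sv}y_v$. Put
\[
\varepsilon=\frac1{4k^4},\qquad \Lambda=\frac k\varepsilon .
\]

\begin{defin}
Node $v$ is \emph{cheap} if $\Gamma_{sv}b_s+\Lambda b_v\ge0$ for some node $s$. Otherwise it is \emph{costly}.
\end{defin}

Taking $s=v$ shows that costly nodes are buyers. A buyer is cheap when some seller could cover its need with a fraction $1/\Lambda$ of its own balance. A cheap node remains cheap after a pivot.

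\begin{defin}
For a buyer $v$, let $\ell_v=\nu_v$ if $v$ is cheap and $\ell_v=2\varepsilon\nu_v$ if $v$ is costly. A flow $f\ge0$ supported on $T$ \emph{settles} the basis if
\[
\ex_v(g)\ge-\ell_v\ \text{ for all buyers }v,\qquad \ex_s(g)\ge\varepsilon b_s\ \text{ for all other nodes }s .
\]
\end{defin}

\begin{prop}\label{prop:arc}
Given a basis with at least one buyer and a flow $f$ that settles it, one can find in $O(k^3)$ operations an arc of $T$ which is tight at every optimal solution of (D).
\end{prop}

\begin{proof}
All excesses refer to $f$ unless stated otherwise. The \emph{residual arcs} of $f$ are the arcs of $E$, with unlimited capacity, and the reversals of the arcs $e$ with $f_e>0$. The reversal of $e$ has gain $1/a_e$, and at most $a_ef_e$ may enter it. Since $f$ uses only tight arcs, a residual arc $(w,w')$ of gain $a$ satisfies $y_w\ge ay_{w'}$.

For a buyer $v$ and a node $w$, let $\rho_v(w)>0$ be the least amount that must leave $w$ along a single simple residual path, within the capacities, for $k\ell_v$ to arrive at $v$. The trivial path gives $\rho_v(v)=k\ell_v$. Define
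\[
\lambda_v=\max\{t\le g:\ \ex_w(t)\ge\rho_v(w)\text{ for some }w\}.
\]
The maximum exists because $d\ne0$ and the network is strongly connected.

When a path is extended backwards, the required amount multiplied by the label of the first node does not decrease, and a smaller requirement is never harder to fit within a capacity. So Dijkstra's algorithm computes $\rho_v$, and then $\lambda_v$, in $O(k^2)$ operations. Let $z$ be a buyer with the smallest $\lambda_v$.

\medskip\noindent\textbf{Claim 1.} $\lambda_z<t^*$.

For each buyer $v$, choose a node $w_v$ attaining $\lambda_v$, so that $\ex_{w_v}(\lambda_z)\ge\rho_v(w_v)$. Add to $f$ a fraction $1/k$ of the corresponding path flow, for all buyers at once. There are fewer than $k$ buyers. The result $f'$ is thus a convex combination of nonnegative flows.

Each buyer $v$ receives $\ell_v$. So at level $\lambda_z$ the excess of $f'$ is nonnegative at every node which is not one of the $w_v$. Each $w_v$ had positive excess and gives away less than all of it. Hence $f'$ has nonnegative excess everywhere and positive excess somewhere. Applying \eqref{eq:dual} to $f'$ and an optimal $y^*>0$ gives $0<t^*-\lambda_z$, which proves the claim.

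\medskip\noindent\textbf{Claim 2.} The buyer $z$ is costly.

If a buyer $v$ is cheap, some seller $s$ satisfies
\[
\ex_s(g)\ge\varepsilon b_s\ge\varepsilon\Lambda\nu_v/\Gamma_{sv}=k\ell_v/\Gamma_{sv}\ge\rho_v(s).
\]
Then $\lambda_v=g\ge t^*$, and $v\neq z$ by Claim 1.

\medskip
By Claim 2, at least $(1-2\varepsilon)\nu_z>\nu_z/2$ flows into $z$. We return an arc $e\in T$ entering $z$ with
\begin{equation}\label{eq:big}
a_ef_e>\frac{\nu_z}{2k}.
\end{equation}
By complementary slackness it suffices to exhibit an optimal flow which is positive on $e$.

Choose an optimal flow $f^*$ minimizing $\|f^*-f\|_1$. View $f^*-f$ as a nonnegative flow $h$ on the residual arcs of $f$. Suppose that the support of $h$ contains a directed cycle. The cycle has gain at most $1$, by the labels $y$. Its reversal is residual for $f^*$, and has gain at most $1$ by the labels $y^*$. So the gain is $1$. Cancelling a little flow around the cycle then preserves all excesses and brings $f^*$ closer to $f$, a contradiction.

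Thus $h$ is acyclic, and its net outflow at each node $w$ is $\ex_w(t^*)$. Repeatedly take a path in its support from a node of positive net outflow to a node of negative net outflow. Subtract flow along it until an arc is emptied or one of the two net outflows vanishes. This writes $h$ as a sum of at most $|E|+|V|\le k^2$ path flows. Each respects the residual capacities and leaves its first node $w$ with at most $\ex_w(t^*)$.

If one of these paths carried at least $k\ell_z$ at $z$, scaling down its initial part would give $\rho_z(w)\le\ex_w(t^*)$. Then $\lambda_z\ge t^*$, against Claim 1. Every path through the reversal of $e$ visits $z$, so
\[
a_e(f_e-f^*_e)\le k^2\cdot k\ell_z=2\varepsilon k^3\nu_z=\frac{\nu_z}{2k}.
\]
Together with \eqref{eq:big}, this gives $f^*_e>0$.
\end{proof}

\section{Algorithms}\label{sec:alg}

We now show how to pivot to a basis that can be settled. We assume that a fixed set of at most $n\le k$ nodes contains the buyers and the heads of the tree arcs at every basis visited.

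\subsection{Accounts and transfers}

The costly buyers are treated one at a time. The one being treated is the \emph{root} $r$. Those already treated, and still costly, are \emph{served}. The root and the served buyers are \emph{active}. Balances change as $g$ falls, but a single unit of measurement works for the whole treatment of a root.

\begin{lem}\label{lem:alpha}
For a costly buyer $r$ one can compute $\alpha>0$ such that, for as long as $r$ remains costly, $\nu_r\ge\alpha$ and $\Gamma_{sr}b_s\le\Lambda\alpha$ for all $s$.
\end{lem}
\begin{proof}
If $d_r=0$, take $\alpha=\nu_r$. Otherwise each function $\Gamma_{sr}b_s(t)+\Lambda b_r(t)$ is affine and strictly decreasing. Let $\hat t$ be the largest of their zeros, and put $\alpha=-b_r(\hat t)$. Node $r$ is costly exactly when $g>\hat t$. In that case $\nu_r\ge\alpha$ and $\Gamma_{sr}b_s\le\Gamma_{sr}b_s(\hat t)\le\Lambda\alpha$. Taking $s$ to be a seller shows that $\alpha>0$.
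\end{proof}

For each seller $s$ and active buyer $v$ we keep an \emph{account} $(p_{sv},q_{sv})$, which is zero when first opened. The number $p_{sv}$ is what $s$ has set aside for $v$, and $q_{sv}$ is what $v$ is credited with. Both are measured in units of node $v$, and $q_{sv}$ may be negative. We also keep a \emph{quota} $\sigma\in[1-\varepsilon,1-\varepsilon/2]$. The \emph{spare amounts} of a seller $s$ and of a served buyer $v$ are
\[
\spare(s)=b_s-\sum_v p_{sv}/\Gamma_{sv},\qquad \spare(v)=\sum_s q_{sv}-\sigma\nu_v .
\]
The work is divided into phases, each with a fixed step $\delta>0$. The following invariants will hold.
\begin{enumerate}
\item[(I1)] $p_{sv}\ge\max\{q_{sv},0\}$, and $s$ is linked to $v$ whenever $q_{sv}>0$.
\item[(I2)] All spare amounts are nonnegative.
\item[(I3)] $y_sp_{sv}/\Gamma_{sv}-y_vq_{sv}\le2\delta$ for every account.
\end{enumerate}
Note that (I1) and (I2) imply
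\begin{equation}\label{eq:cap}
q_{sv}\le p_{sv}\le\Gamma_{sv}b_s .
\end{equation}

A \emph{source} is a seller or served buyer $w$ with $y_w\spare(w)\ge\delta$. Let $H$ be the directed graph on the sellers and the active buyers which has a \emph{forward} arc $(s,v)$ when $s$ is linked to $v$, and a \emph{backward} arc $(v,s)$ when $q_{sv}>0$. Define
\begin{align*}
Y&=\{\text{nodes from which $r$ can be reached in $H$}\},\\
Z&=\{\text{nodes of $V$ linked to some buyer in $Y$}\}.
\end{align*}
Then $r\in Y\subseteq Z$. The components of $T-Z$ are the \emph{branches}.

\begin{defin}
Suppose that $Y$ contains a source. A \emph{transfer} follows a shortest path of $H$ from the set of sources to $r$, acting on each arc in turn.
\begin{itemize}
\item On a forward arc $(s,v)$, it adds $\delta/y_v$ to $p_{sv}$ and to $q_{sv}$.
\item On a backward arc $(v,s)$, it subtracts $\delta/y_v$ from $q_{sv}$. If $p_{sv}\ge\delta/y_v$, it subtracts $\delta/y_v$ from $p_{sv}$ as well and goes on. Otherwise it stops, and is \emph{absorbed} by the account.
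\end{itemize}
A transfer that reaches $r$ is a \emph{delivery}.
\end{defin}

\begin{lem}\label{lem:transfer}
A transfer preserves (I1)--(I3). It lowers the spare amount of its first node $w$ by $\delta/y_w$ and changes no other spare amount.
\end{lem}
\begin{proof}
Every account touched belongs to a linked pair. So a change of $\delta/y_v$ in $p_{sv}$ changes $\spare(s)$ by $\delta/y_s$ in the opposite direction. Each intermediate node $w$ therefore gains $\delta/y_w$ and then loses it. This proves the second statement and (I2), while (I1) is immediate. The left side of (I3) equals $y_v(p_{sv}-q_{sv})$ and changes only at an absorption. Just before one we have $0<q_{sv}\le p_{sv}<\delta/y_v$, so afterwards the left side is below $2\delta$.
\end{proof}

When no transfer is possible, we can pivot.

\begin{lem}\label{lem:pivot}
Suppose that $Y$ contains no source and that
\[
y_r\Big(\nu_r-\sum_sq_{sr}\Big)>3nk\delta .
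\]
Then every branch is the head side of the tree arc which joins it to $Z$, and some branch is rich. The pivot on the arc of a rich branch preserves (I1)--(I3), the tree arcs inside $Z$, and the label $y_r$.
\end{lem}
\begin{proof}
Each arc of $H$ inside $Y$ corresponds to a tree path inside $Z$. Each node of $Z$ is joined inside $Z$ to a buyer of $Y$. Hence $Z$ spans a subtree of $T$. By its definition, no tree arc enters $Z$. So each branch is joined to $Z$ by exactly one tree arc, which points into the branch.

We next estimate $B(Y)$. As there is no source in $Y$ and $\sigma\le1$,
\begin{align*}
y_sb_s&<\delta+\sum_v y_sp_{sv}/\Gamma_{sv} &&\text{for sellers }s\in Y,\\
y_vb_v&<\delta-\sum_s y_vq_{sv} &&\text{for served }v\in Y,\\
y_rb_r&<-3nk\delta-\sum_s y_rq_{sr}.
\end{align*}
Add these inequalities. An account with both ends in $Y$ contributes at most $2\delta$, by (I3). If $q_{sv}>0$, then $H$ contains both $(s,v)$ and $(v,s)$. So an account with exactly one end in $Y$ has $q_{sv}\le0$. Its two terms $y_sp_{sv}/\Gamma_{sv}$ and $-y_vq_{sv}$ are then nonnegative, and each is at most $2\delta$. There are at most $nk$ accounts, whence
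\[
B(Y)<k\delta+2nk\delta-3nk\delta\le0 .
\]
All sellers of $Z$ lie in $Y$, so $B(Z)\le B(Y)<0$. Since $B(V)=0$, some branch $R$ is rich.

Pivot on the arc $e$ that joins $Z$ to $R$. This changes no label and no tree arc inside $Z$. Let $q_{sv}>0$. If the tree path from $s$ to $v$ used $e$, then $s$ would lie in $Z$, hence in $Y$. It would follow that $v\in Y$ and that the whole path lies in $Z$, which is false. So the path survives and (I1) is preserved.

For such an account the left side of (I3) is nonnegative, and it is multiplied by $\theta$ or by $1$. For an account with $q_{sv}\le0$ it is a sum of two terms, neither of which increases. Finally, (I2) is preserved because balances do not decrease.
\end{proof}

\subsection{An algorithm that settles a basis}

Let $J$ be the least integer with $2^J\ge2k\Lambda/\varepsilon=32k^{10}$, and put
\[
\eta=\frac{\varepsilon}{2k(J+1)} .
\]
\begin{description}
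\item[Beginning] Compute the $\Gamma_{sv}$. Set $\sigma=1-\varepsilon/2$. No buyer is served.
\item[Body] While some costly buyer is not served, make it the root $r$ and compute $\alpha$ by Lemma~\ref{lem:alpha}. For $i=0,1,\dots,J$ run the following \emph{phase}.
\begin{enumerate}
\item Set $D=2^{-i}k\Lambda\alpha$ and $\delta=y_rD/(3nk)$. Lower $\sigma$ by $\eta$. In every account replace both $p_{sv}$ and $q_{sv}$ by $\max\{q_{sv},0\}$.
\item While the \emph{shortfall} $\nu_r-\sum_sq_{sr}$ exceeds $D$:
\begin{itemize}
\item If $Y$ contains a source, make a transfer.
\item Otherwise pivot as in Lemma~\ref{lem:pivot}. Any buyer that has become cheap ceases to be active, and its accounts are deleted. If this happens to $r$, abandon its treatment.
\end{itemize}
\end{enumerate}
If phase $J$ is completed, $r$ becomes served.
\item[End] For each account with $q_{sv}>0$, send $(1-\varepsilon)q_{sv}/\Gamma_{sv}$ from $s$ to $v$ along the tree. Return the sum $f$ of these path flows.
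\end{description}

\begin{lem}\label{lem:correct}
The invariants hold throughout. If the algorithm terminates, $f$ settles the final basis.
\end{lem}
\begin{proof}
There are at most $n$ roots and $n(J+1)$ phases, so $\sigma\ge1-\varepsilon$. Step 1 raises no $p_{sv}$ and lowers no $q_{sv}$. It preserves (I1) and (I2), and makes the left side of (I3) zero. Step 2 is covered by Lemmas~\ref{lem:transfer} and~\ref{lem:pivot}, since $y_r$ is constant. Deleting accounts only increases the spare amounts of sellers.

After phase $J$ the shortfall is at most $\varepsilon\alpha/2\le\varepsilon\nu_r/2$. So the spare amount of $r$ is nonnegative when it becomes served.

At the end, a seller $s$ sends at most $(1-\varepsilon)b_s$. A costly buyer $v$ receives at least $(1-\varepsilon)\sigma\nu_v\ge(1-2\varepsilon)\nu_v$. Flow is conserved at all other nodes.
\end{proof}

\subsection{Counting the steps}\label{sec:count}

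The main difficulty is that a pivot may shrink labels by an arbitrarily large factor. An account which has absorbed a transfer can then absorb another one. We control this by comparing the account with the need of its buyer, a comparison in which the labels play no part.

\begin{lem}\label{lem:count}
A phase contains at most $37nk\log_2k$ transfers.
\end{lem}
\begin{proof}
Put $L=k^{10}$. Consider the first $L$ transfers of the phase, or all of them if there are fewer. It is enough to prove the bound for these, because $37nk\log_2k<L$.

\medskip\noindent\textbf{Deliveries.}
Each delivery adds $D/(3nk)$ to $\sum_sq_{sr}$, and this sum never decreases. In phase $0$ it is at most $k\Lambda\alpha=D$, by \eqref{eq:cap} and Lemma~\ref{lem:alpha}. In a later phase the shortfall starts at no more than $2D$ and never increases. Either way there are at most $3nk$ deliveries.

\medskip
Every other transfer is absorbed by an account $(s,v)$ of a served buyer $v$. Call $v$ \emph{large} while $\eta y_v\nu_v\ge L\delta$, and \emph{small} afterwards. This makes sense because $y_v\nu_v$ never increases.

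\medskip\noindent\textbf{Absorptions while $v$ is large.}
After Step 1 we have $\spare(v)\ge\eta\nu_v$. Only a transfer starting at $v$ can lower $\spare(v)$. It does so by $\delta/y_v$, and this quantity never decreases in time. So before each transfer under consideration a large buyer satisfies
\[
y_v\spare(v)\ge\eta y_v\nu_v-(L-1)\delta\ge\delta ,
\]
and is a source. A shortest path from the set of sources can contain it only as its first node. Hence no $q_{sv}$ increases while $v$ is large. An absorption leaves $q_{sv}<0$, which removes the backward arc $(v,s)$. Thus each account absorbs at most once while its buyer is large.

\medskip\noindent\textbf{Absorptions while $v$ is small.}
During the phase the ratio
\[
\phi=\frac{p_{sv}-q_{sv}}{\nu_v}
\]
never decreases. Consider an absorption and put $u=\delta/y_v$. Since $v$ is small, $u>\eta\nu_v/L$. Just before the backward step we have $\spare(v)\ge u$, either because $v$ is a source or because it has just been credited with $u$. As $v$ is costly, \eqref{eq:cap} gives
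\[
u\le\sum_{s'}q_{s'v}\le\sum_{\text{sellers }s'}\Gamma_{s'v}b_{s'}<k\Lambda\nu_v .
\]
The absorption adds $u$ to $p_{sv}-q_{sv}$, which was less than $u$. So it at least doubles $\phi$, and leaves it between $\eta/L$ and $2k\Lambda$. Now $J+1\le7+10\log_2k\le k^5$, and therefore
\[
2k\Lambda L/\eta=64k^{21}(J+1)\le k^{32}.
\]
Hence each account absorbs at most $1+32\log_2k$ times while its buyer is small.

\medskip
The total is at most $3nk+nk(2+32\log_2k)\le37nk\log_2k$.
\end{proof}

\begin{prop}\label{prop:settle}
From any basis, the algorithm reaches a basis and a flow that settles it after $O(n^3k^2\log^2k)$ pivots and $O(n^3k^4\log^2k)$ operations.
\end{prop}
\begin{proof}
Consider consecutive pivots in a phase, with no transfer and no deletion between them. Each keeps the tree arcs inside $Z$, so it keeps the arcs of $H$ inside $Y$. Thus $Y$ and $Z$ can only grow.

The entering arc has its tail in a branch. If its head is in $Z$, then $Z$ grows. If $Z$ does not grow, the head is in another branch, and the number of branches falls by one. There are at most $n$ branches, since each contains the head of a tree arc. So the sequence has at most $nk$ pivots.

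A phase has at most $n$ deletions of buyers. By Lemma~\ref{lem:count} it has $O(n^2k^2\log k)$ pivots. There are $O(n\log k)$ phases. Computing the $\Gamma_{sv}$ takes $O(k^3)$ operations, as no cycle has gain above $1$. Each pivot or transfer, including the construction of $H$ and the tests for cheapness, takes $O(k^2)$. Correctness is Lemma~\ref{lem:correct}.
\end{proof}

\subsection{The complete algorithm}

To \emph{contract} a tree arc $e=(u,v)$ is to substitute $y_u=a_ey_v$ in (D). Node $u$ is merged into $v$, whose data become $c_v+a_ec_u$ and $d_v+a_ed_u$. Gains of arcs into $u$ are multiplied by $a_e$, and gains of arcs out of $u$ are divided by $a_e$. Arcs between $u$ and $v$ are dropped, since their constraints now hold automatically.

Contraction preserves strong connectivity, and $T/e$ is a basis with the same value. It also preserves $B(R)$ for every set $R$ containing both or neither of $u$ and $v$. So a pivot in the contracted network is a pivot in the original one which keeps $e$ in the tree.

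\begin{description}
\item[Beginning] Take the given basis of a strongly connected network.
\item[Body] Pivot until the basis is settled (Proposition~\ref{prop:settle}). If there is no buyer, go to End. Otherwise contract the arc given by Proposition~\ref{prop:arc} and repeat.
\item[End] Undo the contractions, and compute a flow on the tight arcs with zero excess at level $g$.
\end{description}

\begin{proof}[Proof of Theorem \ref{th:net}]
Suppose first that the network is strongly connected. By Proposition~\ref{prop:arc} no contraction changes $t^*$. A network with one node has no buyer, so there are at most $k-1$ contractions. When no buyer is left, $g=t^*$.

A merged node which is a buyer, or the head of a tree arc, contains an original node of the same kind. So the image of $N$ has the property required in this section. Propositions~\ref{prop:arc} and~\ref{prop:settle} now give the stated bounds.

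The flow required at the End exists by complementary slackness, and it is optimal. In the variables $y_uf_e$, for tight arcs $e=(u,v)$, it is an ordinary flow with supplies $y_vb_v$. One maximum flow computation finds it in $O(k^3)$ operations.

We check the size of the numbers. Every contracted gain is a product of $O(k)$ original gains and their inverses. After each pivot we recompute the labels along the tree from $y_r$, which is fixed while $r$ is the root. There are at most $nk$ roots in all. So all labels, like all $\Gamma_{sv}$, are products of polynomially many original gains and their inverses. The contracted vectors $c$ and $d$ are sums of such products multiplied by input numbers. The quantities $g$, $\alpha$ and $\delta$ come from these by a bounded number of sums, products and quotients. Each account entry is a sum of polynomially many terms $\pm\delta/y_v$. The flows, excesses, $\rho_v$ and $\lambda_v$ require only a bounded number of further sums, products and quotients, each of polynomial length. All sizes are therefore polynomial.

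Finally, let the network be merely regular. Put $\mu=\min_e\min\{a_e,1/a_e\}$. For each ordered pair of distinct nodes that is not an arc, add an artificial arc of gain $\mu^k/2$. Run the algorithm on this strongly connected network.

At a basis of the original network every ratio of labels is at least $\mu^{k-1}$, so all artificial constraints hold strictly. By regularity, the pivot on a rich head side can be made in the original network, and it leads to another such basis. So no artificial arc attains the maximum that defines $\theta$, and every basis visited belongs to the original network. At the end the artificial constraints are slack. By convexity, the final labels are optimal without them.
\end{proof}

\subsection{Flows, chores and zero evaluations}

The \emph{generalized maximum flow} problem, in the uncapacitated form used in \cite{v17,ov20}, is (P) with $d$ the indicator vector of a sink $z$ and $c_z=0$. The supply nodes are those with $c_v>0$.

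\begin{cor}\label{cor:flow}
Consider a feasible generalized maximum flow problem on a simple directed graph with $k$ nodes, in which every supply node has a directed path to the sink. From any dual feasible spanning tree, the dual simplex method with the above rule reaches an optimal dual solution in $O(k^6\log^2k)$ pivots and in strongly polynomial time.
\end{cor}
\begin{proof}
We verify regularity. Suppose that no arc leaves a rich head side $R$. If $z\notin R$, then $R$ contains a supply node that cannot reach $z$, which is excluded. If $z\in R$, then $\sum_{v\notin R}y_vc_v=B(V\setminus R)<0$. Since no arc enters $V\setminus R$, a feasible flow would give $0\le\sum_{v\notin R}y_v\ex_v(t)\le\sum_{v\notin R}y_vc_v$, a contradiction.
\end{proof}

\begin{cor}
Let the items be divisible chores with finite positive costs $a_{ij}$. An allocation minimizing the largest cost of a player can be found by the dual simplex method in strongly polynomial time.
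\end{cor}
\begin{proof}
Take an arc of gain $1/a_{ij}$ from each player $i$ to each chore $j$, carrying the flow $a_{ij}x_{ij}$. Let $-c$ be the indicator vector of the chores and $d$ that of the players. Then $-t^*$ is the least possible largest cost. Every basis has $g<0$. So a rich head side contains a player, its complement contains a chore, and the network is regular. The labels $y_i=1/a_{i1}$ and $y_j=\min_iy_ia_{ij}$ provide a first basis.
\end{proof}

Without MAC a PO-EQ allocation need not exist. Its usual replacement is a \emph{leximin} allocation, which maximizes the smallest utility, then the second smallest, and so on.

\begin{cor}
For nonnegative rational evaluations of goods, a leximin allocation can be computed in strongly polynomial time.
\end{cor}
\begin{proof}
Clear denominators, so that the $a_{ij}$ are integers not exceeding some $U\ge2$, and put $W=U^{2k}$. For $0\le\omega<1$, replace the zero evaluations by $\omega$. Let $g_\omega$ be the resulting function \eqref{eq:g}, and let $t_\omega$ be its minimum over nonzero $\gamma\ge0$. By duality $t_\omega$ is the maxmin utility, so $t_\omega\le t_0+k\omega$.

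For $\omega>0$ apply Theorem~\ref{th:main}, starting from the face on which all players tie for one good. The final weights are determined by a spanning tree. After scaling they have the form $\gamma_i=\kappa_i\omega^{z_i}$, with integers $1\le\kappa_i\le W$ and $z_i\ge0$, and with $\min_iz_i=0$. Let $\gamma^0_i=\kappa_i$ if $z_i=0$, and $\gamma^0_i=0$ otherwise. Then
\[
t_0\le g_0(\gamma^0)\le(1+kW\omega)\,t_\omega\le t_0+3k^2W^2\omega .
\]
The number $g_0(\gamma^0)$ is a fraction with denominator at most $kW$. Letting $\omega\to0$ shows that the same holds for $t_0$. Two distinct such fractions differ by at least $(kW)^{-2}$. So for $\omega=(kW)^{-6}$, which takes $O(k)$ operations to compute, $\gamma^0$ minimizes $g_0$.

Let $S$ be the support of $\gamma^0$, and let $M(S)$ be the set of goods valued by some player of $S$. By complementary slackness, every maxmin allocation gives all of $M(S)$ to $S$, on tied pairs, and gives exactly $t_0$ to each player of $S$. A maximum flow computation finds such a division of $M(S)$. The players of $S$ value no other good. It remains to find a leximin allocation of the other goods among the other players, and at most $n$ repetitions finish the task.
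\end{proof}

\end{document}
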